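\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{\textbf{Zero-rate error exponents of the pure-loss bosonic channel\\
and the price of a photon number cutoff}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how reliably a few classical messages can be sent through a pure-loss
bosonic channel of transmissivity $0<\eta<1$, with arbitrary codewords and measurements but
without feedback or shared entanglement. Let $t=\eta/(1-\eta)$. We first prove that, for a fixed
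number $M$ of messages and mean photon number $E\to\infty$, the least error probability is
$\exp\{-\frac{2M}{M-1}tE+\Theta(E^{1/3})\}$. We also prove that the reliability function at $N_S$
photons per mode tends to $2tN_S$ as the rate tends to zero. These exponents exceed those of
coherent states by the factor $1/(1-\eta)$. We then consider the constraint of Wilde and Winter,
which allows a weight $\delta$ of the code to lie above a cutoff of $L$ photons. For one bit, and
for $\ln(1/\delta)$ between a constant and a small multiple of $L$, the least error probability is
$\exp\{-4tL+\Theta(L^{1/3}\ln^{2/3}(1/\delta))\}$. For $\delta=0$, in contrast, the exponent per
photon is at most $2\ln(1+2t)<4t$. A vanishing weight above the cutoff therefore lowers the error
by an exponential factor. The proofs rest on a sharp fidelity inequality and on non-Gaussian
codewords that obey a check which loss cannot violate.
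\end{abstract}

\section*{Introduction}

The pure-loss bosonic channel describes light that is attenuated and suffers no other noise. Each
output mode is related to an input mode and a vacuum environment mode by
\[
\hat b=\sqrt{\eta}\,\hat a+\sqrt{1-\eta}\,\hat e .
\]
We fix $0<\eta<1$, write $\N$ for the channel acting on any finite number of modes, and set
\[
t\equiv\frac{\eta}{1-\eta}.
\]
A code consists of states $\rho_1,\dots,\rho_M$, with $M\ge2$, and a measurement $\{\Lambda_m\}$.
Its error probability is $\varepsilon\equiv\frac1M\sum_m\varepsilon_m$, where
$\varepsilon_m\equiv1-\Tr\{\Lambda_m\N(\rho_m)\}$. There is no feedback or shared entanglement.

Two photon number constraints are in common use. Let $\hat N$ be the total photon number and let
$\Pi_L$ project onto $\hat N\le L$, where $L$ is a positive integer. The mean constraint and the
maximum constraint are, respectively,
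\begin{align}
\frac1M\sum_m\Tr\{\hat N\rho_m\}&\le E,\label{eq:mean}\\
\frac1M\sum_m\Tr\{\Pi_L\rho_m\}&\ge1-\delta.\label{eq:max}
\end{align}
Coherent states achieve the capacity under \eqref{eq:mean} \cite{GGLMSY}. Wilde and Winter
\cite{WW} showed that the strong converse fails under \eqref{eq:mean}, even for pure codewords, by
superposing two branches of different energy that are marked in an extra mode. They introduced
\eqref{eq:max} and showed that it restores the strong converse as long as the ``shadow'' $\delta$
outside the cutoff tends to zero. In that theorem, and in its extension to noisy channels
\cite{BGWW}, the shadow is a technical allowance. The threshold rate does not depend on how fast it
vanishes.

Here we ask whether the sender can put this shadow to use. Can a vanishing weight above the cutoff
make a code much \emph{more reliable}? Classically it cannot, since conditioning a random encoder
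on an event of probability close to one multiplies the error by at most a factor close to one. For
the pure-loss channel we find that it can, already for a single bit. To see by how much, we have to
answer a more basic question: what is the least error probability that a given number of photons
can buy?

Several earlier works treat this question for particular signals. Antipodal coherent states send
one bit with error exponent $4\eta$ per photon \cite{Helstrom}, and Kennedy's nulling receiver
attains this exponent \cite{Kennedy}. Holevo, Sohma, and Hirota studied the reliability function
of coherent-state codes, whose zero-rate value is $2\eta N_S$ \cite{HSH}. Displaced squeezed states
can improve on coherent states, with an advantage that is eroded by noise and loss
\cite{COP,Walsh,Bai}. At fixed squeezing their exponent is at most $\max\{4\eta,2t\}$ (see
Remark~\ref{rem:gauss}). More recently, Mahmood, Wagner, and Wilde proved that Fock-state codewords
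improve the second-order rate at fixed error under mean and variance constraints \cite{MWW}.
Vazquez-Vilar proved that average and maximal cost constraints give the same reliability function
at high rates for finite-dimensional classical--quantum channels \cite{VV}. To our knowledge, the
optimum over all codewords was not known for the pure-loss channel, either for one bit or at zero
rate.

\section*{Summary of results}

Let $\varepsilon_{\rm mean}(M,E)$ be the infimum of $\varepsilon$ over codes with $M$ messages that
satisfy \eqref{eq:mean}. Let $\varepsilon_{\rm cut}(L,\delta)$ be the infimum over codes with two
messages that satisfy \eqref{eq:max}. Both infima allow any finite number of modes. Implied
constants may depend on $\eta$, and on $M$ when $M$ is fixed.

\begin{enumerate}
\item We prove a lower bound on the fidelity of the outputs of any two finite-energy inputs
(Section~\ref{sec:fid}). It involves only mean amplitudes and mean photon numbers. Its constant is
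optimal and independent of the number of modes.

\item We construct pairs of three-mode states in which an admixture of small weight doubles the
error exponent of homodyne detection (Section~\ref{sec:check}).

\item For fixed $M$ and $E\to\infty$, we prove in Section~\ref{sec:mean} that
\[
\ln\frac1{\varepsilon_{\rm mean}(M,E)}=\frac{2M}{M-1}\,tE-\Theta(E^{1/3}).
\]
The exponent per photon for one bit is thus $4t$, which exceeds $\max\{4\eta,2t\}$ for every
$\eta$. We also prove that the zero-rate limit of the reliability function is $2tN_S$, both under
\eqref{eq:mean} and under \eqref{eq:max} with $\delta\to0$ at an unrestricted speed.

\item For $40\le\ln(1/\delta)\le c_0L$, where $c_0>0$ depends only on $\eta$, we prove in
Section~\ref{sec:max} that
\[
\ln\frac1{\varepsilon_{\rm cut}(L,\delta)}=4tL-\Theta\bigl(L^{1/3}\ln^{2/3}(1/\delta)\bigr).
\]
A vanishing shadow therefore permits the exponent $4t$ if and only if it vanishes subexponentially
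in $L$. With no shadow, the exponent grows only logarithmically in $t$.
\end{enumerate}

\section{A fidelity inequality for the pure-loss channel}\label{sec:fid}

Our converse proofs interfere two codewords on balanced beamsplitters and count the photons in the
difference ports. For two $n$-mode systems, define
\[
\hat c_j\equiv\frac{\hat a_j-\hat a_j'}{\sqrt2},\qquad
\hat K\equiv\sum_{j=1}^n\hat c_j^\dagger\hat c_j .
\]
The \emph{difference count} of $\rho$ and $\sigma$ is the outcome $K\in\{0,1,2,\dots\}$ of measuring
$\hat K$ on $\rho\otimes\sigma$. The identity $\Tr\{\N(\rho)\N(\sigma)\}=\Ex(1-2\eta)^K$ appears in
the work of Lupu-Gladstein \textit{et al.}\ on purity under loss \cite{LHHG}. We show that the
fidelity $F(\rho,\sigma)\equiv\|\sqrt\rho\sqrt\sigma\|_1^2$ of the outputs controls the generating
function of $K$ on the whole disc
\[
\mathcal D\equiv\{s\in\mathbb C:|s+\eta|\le1-\eta\}.
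\]

\begin{lemma}\label{lem:disc}
For all $n$-mode states $\rho,\sigma$ and all $s\in\mathcal D$, we have
$|\Ex s^K|\le F(\N(\rho),\N(\sigma))$.
\end{lemma}

\begin{proof}
Let $V$ be the beamsplitter isometry from the input to the receiver $\mathsf B$ and the environment
$\mathsf E$. The isometry $V\otimes V$ acts as the same beamsplitter on each sum mode and each
difference mode. Every photon in a difference mode thus goes to the corresponding mode of
$\mathsf{BB}'$ with probability $\eta$, and to that of $\mathsf{EE}'$ otherwise. For
$|y|,|z|\le1$, this gives
\begin{equation}\label{eq:thin}
(V\otimes V)^\dagger\bigl(y^{\hat K_{\mathsf B}}\otimes z^{\hat K_{\mathsf E}}\bigr)(V\otimes V)
=\bigl(\eta y+(1-\eta)z\bigr)^{\hat K}.
\end{equation}
The operator $(-1)^{\hat K_{\mathsf B}}$ fixes the sum modes and negates the difference modes, so it
is the swap $S_{\mathsf B}$ of $\mathsf B$ and $\mathsf B'$.

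Purify $\rho$ and $\sigma$ with a system $\mathsf R$ and apply $V$, obtaining vectors $\Psi$ and
$\Phi$ on $\mathsf{BER}$. Let $Y\equiv\Tr_{\mathsf B}|\Phi\rangle\langle\Psi|$, and write
$s=-\eta+(1-\eta)z$ with $|z|\le1$. Then
\[
\Ex s^K=\langle\Psi,\Phi|\,z^{\hat K_{\mathsf E}}S_{\mathsf B}\,|\Psi,\Phi\rangle
=\langle\Psi,\Phi|\,z^{\hat K_{\mathsf E}}S_{\mathsf{ER}}\,|\Phi,\Psi\rangle
=\Tr\{z^{\hat K_{\mathsf E}}S_{\mathsf{ER}}(Y\otimes Y^\dagger)\}.
\]
The first equality is \eqref{eq:thin} with $y=-1$. The second holds because
$S_{\mathsf B}S_{\mathsf{ER}}$ exchanges the two copies. Since
$z^{\hat K_{\mathsf E}}S_{\mathsf{ER}}$ is a contraction, the last expression has modulus at most
$\|Y\|_1^2$, which is the output fidelity by Uhlmann's theorem.
\end{proof}

Next we carry this bound from $\mathcal D$ to points near $s=1$, using the map
\[
s(u)\equiv\frac{1-u}{1+u},
\]
which equals $e^{-2\artanh u}$ for $|u|<1$. The three-lines theorem has been used in the same way
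in classical lossy population recovery \cite{PSW}.

\begin{lemma}\label{lem:lines}
Let $K$ be a random non-negative integer with $|\Ex s^K|\le f$ on $\mathcal D$. Then $f>0$ and
\begin{equation}\label{eq:lines}
|\Ex\,s(u)^K|\le f^{\re u/t}\qquad\text{for }0\le\re u\le t .
\end{equation}
In particular, $f\ge e^{-2t\,\Ex K}$.
\end{lemma}

\begin{proof}
A probability generating function cannot vanish on a disc, so $f>0$. The function
$u\mapsto\Ex\,s(u)^K$ is continuous and bounded by one for $\re u\ge0$, and is holomorphic for
$\re u>0$. Since $s(u)+1=2/(1+u)$ and $1+t=1/(1-\eta)$, the line $\re u=t$ is mapped into the
boundary of $\mathcal D$. Hadamard's three-lines theorem now gives \eqref{eq:lines}. For small real
$u>0$, Jensen's inequality yields $f^{u/t}\ge e^{-2\,\Ex K\artanh u}$. Raising this to the power
$t/u$ and letting $u\to0$ proves the last claim.
\end{proof}

For a state $\rho$ of finite mean photon number, let $\mu_\rho\equiv(\Tr\{\hat a_j\rho\})_j$ be its
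mean amplitude and let $W_\rho\equiv\Tr\{\hat N\rho\}-|\mu_\rho|^2\ge0$. Expanding $\hat K$ gives
\begin{equation}\label{eq:EK}
2\,\Ex K=|\mu_\rho-\mu_\sigma|^2+W_\rho+W_\sigma .
\end{equation}
The two lemmas therefore prove the following.

\begin{theorem}[Fidelity inequality]\label{thm:fid}
For any two $n$-mode states of finite mean photon number,
\[
F(\N(\rho),\N(\sigma))\ge\exp\bigl\{-t\bigl(|\mu_\rho-\mu_\sigma|^2+W_\rho+W_\sigma\bigr)\bigr\}.
\]
\end{theorem}

\section{Codewords with a check that survives loss}\label{sec:check}

The error of the best test between two mixed states can be as large as the order of $\sqrt F$. To
match Theorem~\ref{thm:fid}, we need an error of order $F$. Kennedy's receiver achieves this for
coherent states through a test that one of the two signals passes with certainty. A squeezed state
admits no useful test of this kind, because it has full rank after loss.

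Our remedy is to attach a flag mode $\hat f$ and to impose a relation of the form
$\hat f\,\Gamma=\zeta e^{-\sqrt2\Delta\hat a}\,\Gamma$ on the codeword $\Gamma$. A relation among
annihilation operators alone still holds, with rescaled coefficients, after loss. Relations of this
kind also define pair-cat and tiger codes \cite{paircat,tiger}, and marking branches of different
energy in an extra mode is suggested by \cite{WW}. The point of the exponential relation is that it
can be imposed by an arbitrarily small change of the state, while the opposite signal almost never
passes the resulting check.

We work with wave functions of $\hat x=(\hat a+\hat a^\dagger)/\sqrt2$. Let $d>0$ and
$0<\kappa\le1$, and let $\psi$ be a unit vector with bounded support contained in $[d,\infty)$.
Set $\Delta\equiv td$ and define $\psi_0=\psi,\psi_1,\psi_2,\dots$ by
\begin{equation}\label{eq:psik}
\psi_k(x+k\Delta)\equiv\sqrt{\frac{\kappa^k}{k!}}\;
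e^{-k\Delta(x-d)-k(k-1)\Delta^2/2}\,\psi(x).
\end{equation}
Then $\|\psi_k\|^2\le\kappa^k/k!$, so that $Z\equiv\sum_k\|\psi_k\|^2$ lies in $[1,e^\kappa]$. Our
two \emph{letters} occupy one signal mode and two flag modes:
\[
\Gamma_+\equiv\frac1{\sqrt Z}\sum_{k\ge0}\psi_k(x)\,|k\rangle|0\rangle,\qquad
\Gamma_-\equiv\frac1{\sqrt Z}\sum_{k\ge0}\psi_k(-x)\,|0\rangle|k\rangle .
\]
We use the same symbols for their density operators. The terms with $k\ge1$ have total weight at
most $e^\kappa-1$.

\begin{lemma}\label{lem:check}
There are projectors $P_\pm$ such that
\[
\Tr\{P_\pm\N(\Gamma_\pm)\}=1,\qquad
\Tr\{P_\pm\N(\Gamma_\mp)\}\le\frac{e^{-2td^2}}{\eta\kappa}.
\]
\end{lemma}

\noindent For comparison, homodyne detection of signals sharply localized at $\pm d$ errs with
probability $e^{-td^2+o(d^2)}$ as $d\to\infty$.\medskip

\begin{proof}
Let $\varphi(x)\equiv\pi^{-1/4}e^{-x^2/2}$ be the vacuum wave function, and define pointwise
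\[
(T_a\phi)(x)\equiv e^{-ax+a^2/2}\phi(x-a)=\varphi(x)\,(\phi/\varphi)(x-a).
\]
With $\zeta\equiv\sqrt\kappa\,e^{\Delta d+\Delta^2/2}$, definition \eqref{eq:psik} reads
$\psi_k=\zeta^kT_{k\Delta}\psi/\sqrt{k!}$. Hence
\begin{equation}\label{eq:rec}
\sqrt{k+1}\,\psi_{k+1}=\zeta\,T_\Delta\psi_k .
\end{equation}
If $y$ and $z$ are the positions of the receiver and the environment, the beamsplitter acts as
\[
(V\phi)(y,z)=\varphi(y)\varphi(z)\,(\phi/\varphi)\bigl(\sqrt\eta\,y+\sqrt{1-\eta}\,z\bigr).
\]
It follows that $VT_\Delta\phi=T_{\Delta'}V\phi$, where $\Delta'\equiv\Delta/\sqrt\eta$ and
$T_{\Delta'}$ acts on the variable $y$ only.

Now send $\Gamma_+$. The component of the joint output in which $j$ photons of the first flag arrive
and $r$ are lost is
\[
\Psi_{j,r}=\sqrt{\tfrac1Z\tbinom{j+r}{j}\eta^j(1-\eta)^r}\;V\psi_{j+r}.
\]
By \eqref{eq:rec}, we have $\Psi_{1,r}=\sqrt\eta\,\zeta\,T_{\Delta'}\Psi_{0,r}$ for every $r$. That
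is,
\begin{equation}\label{eq:relation}
\Psi_{1,r}(y+\Delta',z)=q(y)\,\Psi_{0,r}(y,z),\qquad
q(y)\equiv\sqrt\eta\,\zeta\,e^{-\Delta'y-\Delta'^2/2}.
\end{equation}
The function $q$ does not depend on the environment's variables $z$ and $r$, so the receiver can
test this relation. Define a map $J$ from the signal mode and the first flag mode to
$L^2(\mathbb R)$ by
\[
J\Bigl(\sum_j\phi_j|j\rangle\Bigr)(y)\equiv
\frac{q(y)\phi_0(y)-\phi_1(y+\Delta')}{\sqrt{1+q(y)^2}} .
\]
This map is bounded and satisfies $JJ^\dagger=I$. Thus $P_+\equiv I-J^\dagger J$, extended by the
identity on the second flag, is a projector. By \eqref{eq:relation}, $J$ annihilates the joint
output of $\Gamma_+$, which proves the first claim.

Next send $\Gamma_-$. The first flag is in the vacuum, and the compression of $P_+$ to that subspace
is multiplication by $1/(1+q^2)\le q^{-2}$. The received position is distributed as
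$y=\sqrt\eta\,x+\sqrt{1-\eta}\,x'$, where $x\le-d$ almost surely and $x'$ is an independent centered
Gaussian of variance $1/2$. Therefore
\begin{align*}
\Tr\{P_+\N(\Gamma_-)\}
&\le\frac1{\eta\kappa}\,e^{-2\Delta d-\Delta^2+\Delta'^2}\;\Ex\,e^{2\Delta'y}\\
&\le\frac1{\eta\kappa}\,e^{-4\Delta d-\Delta^2+(2-\eta)\Delta'^2}
=\frac1{\eta\kappa}\,e^{-4\Delta d+2\Delta^2/t}.
\end{align*}
At $\Delta=td$ the exponent equals $-2td^2$. The projector $P_-$ is obtained by reflecting the
signal mode and exchanging the flags.
\end{proof}

A displacement of the input produces a displacement of the output. Lemma~\ref{lem:check} thus
remains true, with displaced projectors, if the signal modes of both letters are shifted by the same
amount.

\begin{lemma}\label{lem:energy}
Let $d\ge1$, $\kappa=d^{-2}$, and $w=d^{-1/3}$, and take $\psi(x)=\sqrt{2/w}\,\sin(\pi(x-d)/w)$ on
$[d,d+w]$ and zero elsewhere. For $|x_0|\le d$, the letter $\Gamma_\pm$ shifted by $x_0$ has mean
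photon number at most $\frac12(x_0\pm d)^2+O(d^{2/3})$. The bound in Lemma~\ref{lem:check} becomes
\[
\beta_d\equiv\eta^{-1}d^2e^{-2td^2}.
\]
\end{lemma}

\begin{proof}
The signal mode has photon number $(\hat x^2+\hat p^2-1)/2$. Different values of $k$ contribute
separately, and $Z\ge1$. The term $k=0$ contributes at most
$\frac12(|x_0\pm d|+w)^2+\pi^2/(2w^2)$, which has the stated form. For $k\ge1$, the shifted wave
function is supported in $|x|\le3d+k\Delta$, and the flag holds $k$ photons. Differentiating
\eqref{eq:psik} gives $\|\psi_k'\|^2\le(\pi/w+k\Delta)^2\kappa^k/k!$. These terms therefore
contribute at most $\sum_{k\ge1}O(k^2d^2)\kappa^k/k!=O(1)$.
\end{proof}

\begin{remark}
The constant $t$ in Theorem~\ref{thm:fid} cannot be lowered. For the unshifted letters of
Lemma~\ref{lem:energy}, the right side of \eqref{eq:EK} is at most $2d^2+O(d^{2/3})$, while
measuring $P_+$ shows that the output fidelity is at most $\beta_d$.
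\end{remark}

We will form codewords as tensor products of letters. To each codeword we assign the tensor product
$Q_m$ of the corresponding projectors. The receiver measures $\{Q_1,I-Q_1\}$, $\{Q_2,I-Q_2\}$, and
so on, and stops at the first positive outcome. The quantum union bound \cite{Gao,OMW}, which holds
on separable Hilbert spaces, states that successive projective tests $A_1,\dots,A_k$ on a state
$\sigma$ all succeed with probability at least $1-4\sum_i\Tr\{(I-A_i)\sigma\}$. Suppose that
$\beta_d\le1$ and that any two of the $M$ codewords differ in at least $h$ letters. Then
\begin{equation}\label{eq:union}
\varepsilon_m\le4M\beta_d^{\,h}\qquad\text{for every }m.
\end{equation}

\section{Optimal exponents under a mean photon number constraint}\label{sec:mean}

We first apply Section~\ref{sec:fid} to an arbitrary code. Let $F_{mm'}$ be the output fidelity of
two distinct codewords. Its monotonicity under the measurement $\{\Lambda_m,I-\Lambda_m\}$ gives
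\begin{equation}\label{eq:Ferr}
F_{mm'}\le\bigl(\sqrt{\varepsilon_m}+\sqrt{\varepsilon_{m'}}\bigr)^2
\le2(\varepsilon_m+\varepsilon_{m'}).
\end{equation}
Let $K_{mm'}$ be their difference count, and let $K_{\rm av}$ be the difference count of a uniformly
random pair of distinct messages. Averaging Lemma~\ref{lem:disc} over pairs, we find that
\begin{equation}\label{eq:codedisc}
|\Ex\,s^{K_{\rm av}}|\le4\varepsilon\qquad\text{for }s\in\mathcal D .
\end{equation}
Now suppose that the code satisfies \eqref{eq:mean}. Write $\mu_m,W_m$ for
$\mu_{\rho_m},W_{\rho_m}$, and set
\[
E'\equiv\frac{M}{M-1}E,\qquad\omega_{mm'}\equiv\frac{W_m+W_{m'}}2 .
\]
As in the classical Plotkin argument, the average of $\frac12|\mu_m-\mu_{m'}|^2$ over distinct pairs
is at most $\frac1{M-1}\sum_m|\mu_m|^2$. Together with \eqref{eq:EK}, this yields
\begin{equation}\label{eq:plotkin}
\frac1{M(M-1)}\sum_{m\ne m'}\Bigl(\Ex K_{mm'}+\frac{\omega_{mm'}}{M-1}\Bigr)\le E'.
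\end{equation}

\subsection{A fixed number of messages}

\begin{theorem}\label{thm:M}
For all $M\ge2$ and $E\ge0$,
\begin{equation}\label{eq:oneshot}
\varepsilon_{\rm mean}(M,E)\ge\tfrac14\exp\Bigl\{-\frac{2M}{M-1}\,tE\Bigr\}.
\end{equation}
Moreover, there are $c,C,E_0>0$, depending only on $\eta$ and $M$, such that for $E\ge E_0$,
\[
\frac{2M}{M-1}\,tE-CE^{1/3}\le\ln\frac1{\varepsilon_{\rm mean}(M,E)}
\le\frac{2M}{M-1}\,tE-cE^{1/3}.
\]
The left inequality is achieved by pure codewords on $3M$ modes, with the photon number and error
bounds holding for each message.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:oneshot} follows from \eqref{eq:codedisc} and Lemma~\ref{lem:lines}, because
$\Ex K_{\rm av}\le E'$ by \eqref{eq:plotkin}.

\emph{Achievability.} We arrange the letters of Lemma~\ref{lem:energy} in a simplex. Codeword $m$
has $M$ letters, with $\Gamma_+$ in position $m$ and $\Gamma_-$ elsewhere, and all letters are
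shifted by $x_0=d(M-2)/M$. Its mean photon number is at most
\[
\tfrac12(x_0+d)^2+\tfrac{M-1}2(x_0-d)^2+O(d^{2/3})=\tfrac{2(M-1)}Md^2+O(d^{2/3}).
\]
We can thus meet the constraint with $d^2=E'/2-O(E^{1/3})$. Any two codewords differ in two letters,
so \eqref{eq:union} bounds the error by $4M\beta_d^2=\exp\{-2tE'+O(E^{1/3})\}$.

\emph{Converse.} The idea is that a pair which nearly saturates \eqref{eq:plotkin} has a
well-defined relative amplitude. Its difference count must then fluctuate, and this costs something
in Jensen's inequality.

By \eqref{eq:plotkin}, some pair has $\bar K+\omega/(M-1)\le E'$, where we drop the indices and
write $\bar K\equiv\Ex K$. By \eqref{eq:Ferr}, its output fidelity satisfies $F\le2M\varepsilon$.
It is therefore enough to prove, for large $E$ and some $c'>0$, that
\begin{equation}\label{eq:goal}
\ln F\ge-2tE'+c'E'^{1/3}.
\end{equation}
If $\bar K\le E'-E'^{1/3}$, this follows from Theorem~\ref{thm:fid}. Otherwise
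$\omega\le(M-1)E'^{1/3}$, and the vector $\nu\equiv(\mu_m-\mu_{m'})/\sqrt2$ satisfies
$|\nu|^2=\bar K-\omega\ge E'/2$ for large $E$.

Let $\Xi$ purify $\rho_m\otimes\rho_{m'}$, and let $\Xi_\theta\equiv e^{i\theta\hat K}\Xi$. In the
state $\Xi$, the mode $\hat c\equiv\sum_j\bar\nu_j\hat c_j/|\nu|$ has mean $|\nu|$ and satisfies
$\langle\hat c^\dagger\hat c\rangle-|\nu|^2\le\omega$. Each of its quadratures thus has variance at
most $2\omega+1\le2ME'^{1/3}$, and the same is true in $\Xi_\theta$. Its momentum $\hat p$ has mean
zero in $\Xi$ and mean $p_\theta\equiv\sqrt2\,|\nu|\sin\theta$ in $\Xi_\theta$. We apply the
Cauchy--Schwarz inequality to both terms of the identity
\[
p_\theta\langle\Xi|\Xi_\theta\rangle
=\langle\hat p\,\Xi|\Xi_\theta\rangle-\langle\Xi|(\hat p-p_\theta)\Xi_\theta\rangle
\]
and obtain $|\Ex e^{i\theta K}|\le2\sqrt{2M}\,E'^{-1/3}/|\sin\theta|$. For
$\theta=6\sqrt M\,E'^{-1/3}$ and large $E$, this is at most $1/2$. Hence
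\[
\tfrac12\le|1-\Ex e^{i\theta(K-\bar K)}|\le\theta\,\Ex|K-\bar K|=2\theta\,\Ex(\bar K-K)_+ ,
\]
so that $\Ex(\bar K-K)_+\ge bE'^{1/3}$ with $b\equiv1/(24\sqrt M)$.

Set $u\equiv\gamma E'^{-1/3}$ with $\gamma\equiv b^2/4$, and set $\tau\equiv2\artanh u$. For large
$E$ we have $u\le t$ and $2u\le\tau\le2u(1+u^2)$. The inequality $e^y\ge1+y+(y_+)^2/2$ gives
\[
\Ex e^{\tau(\bar K-K)}\ge1+2\gamma^2b^2\ge e^{\gamma^2b^2}.
\]
Using \eqref{eq:lines} with $f=F$, and $\bar K\le E'$, we conclude that
\[
\ln F\ge\frac tu\bigl(-\tau\bar K+\gamma^2b^2\bigr)
\ge-2tE'+t(\gamma b^2-2\gamma^2)E'^{1/3}=-2tE'+\frac{tb^4}8E'^{1/3}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:gauss}
Consider antipodal displaced squeezed states whose position variance is a fixed multiple
$\sigma\in(0,1]$ of the vacuum variance. In vacuum units, their output variances are
$v=1-\eta+\eta\sigma$ and $v'=1-\eta+\eta/\sigma$. The Gaussian formula for the quantum Chernoff
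exponent \cite{PL} gives the value $4\eta/A$ per photon of displacement, where
\[
A=v\Bigl(1+\sqrt{1-\tfrac1{vv'}}\Bigr)
=v+(1-\sigma)\sqrt{\frac{\eta(1-\eta)\,v}{\eta+(1-\eta)\sigma}}
\ge1-\eta+\min\{\eta,1-\eta\}.
\]
Here we used that the last square root is at least $\min\{\eta,1-\eta\}$. These signals thus have
exponent at most $\max\{4\eta,2t\}$, even with the best receiver. For $\eta\ge1/2$, the exponent
$4t$ of Theorem~\ref{thm:M} is twice this bound.
\end{remark}

\subsection{The reliability function at zero rate}

Fix $N_S>0$, and consider sequences of $n$-mode codes with $\lceil e^{nR}\rceil$ messages. Let
$\mathcal E(R)$ be the supremum of $\liminf_n\frac1n\ln(1/\varepsilon)$ over the sequences that
satisfy \eqref{eq:mean} with $E=nN_S$. Define $\mathcal E'(R)$ in the same way for the sequences
that satisfy \eqref{eq:max} with $L=\lceil nN_S\rceil$ and some $\delta(n)\to0$.

\begin{theorem}[Zero-rate exponent]\label{thm:zero}
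For every $R>0$, both $\mathcal E(R)$ and $\mathcal E'(R)$ are at most $2tN_S$, and
\[
\lim_{R\downarrow0}\mathcal E(R)=\lim_{R\downarrow0}\mathcal E'(R)=\frac{2\eta N_S}{1-\eta}.
\]
\end{theorem}

\begin{proof}
The upper bound on $\mathcal E(R)$ follows from \eqref{eq:oneshot}. For $\mathcal E'(R)$, we compare
each codeword with
\[
\rho_m'\equiv\Pi_L\rho_m\Pi_L+\delta_m|0\rangle\langle0|^{\otimes n},\qquad
\delta_m\equiv1-\Tr\{\Pi_L\rho_m\}.
\]
The gentle measurement bound $\|\rho_m-\Pi_L\rho_m\Pi_L\|_1\le2\sqrt{\delta_m}$ gives
$\|\rho_m-\rho_m'\|_1\le3\sqrt{\delta_m}$. The laws of $K_{\rm av}$ for the two codebooks thus
differ by at most $3\sqrt\delta$ in total variation. The new codebook satisfies \eqref{eq:mean} with
$E=L$. By \eqref{eq:plotkin} and Markov's inequality, the original one satisfies, for $\gamma>0$,
\[
\Pr\Bigl\{K_{\rm av}\le(1+\gamma)\tfrac M{M-1}L\Bigr\}\ge\frac\gamma{1+\gamma}-3\sqrt\delta .
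\]
For $0<u<\min\{1,t\}$, \eqref{eq:codedisc} and \eqref{eq:lines} then give
\[
(4\varepsilon)^{u/t}\ge\Bigl(\frac\gamma{1+\gamma}-3\sqrt\delta\Bigr)
\exp\Bigl\{-2(1+\gamma)\tfrac M{M-1}L\artanh u\Bigr\}.
\]
Letting $n\to\infty$, and then $u,\gamma\to0$, proves that $\mathcal E'(R)\le2tN_S$.

For achievability, we use the unshifted letters of Lemma~\ref{lem:energy}. They have the same photon
number distribution, with mean $e_d=d^2/2+O(d^{2/3})$. Fix $0<\gamma<1/2$, and fix $d$ so large that
$e_d\ge3N_S$ and $\beta_d<1$. A word of $\ell\equiv\lfloor(1-\gamma)nN_S/e_d\rfloor$ letters, padded
with vacuum, fits into $n$ modes and satisfies \eqref{eq:mean}. By the law of large numbers, it also
satisfies \eqref{eq:max} with $\delta(n)\to0$.

By the Gilbert--Varshamov argument and Hoeffding's inequality, there are at least
$e^{2\gamma^2\ell}$ binary words of length $\ell$ with mutual distances at least
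$(\frac12-\gamma)\ell$. For all sufficiently small $R>0$, \eqref{eq:union} therefore gives the
exponent
\[
(\tfrac12-\gamma)(1-\gamma)N_S\,\frac{\ln(1/\beta_d)}{e_d}-R .
\]
We let $R\to0$, and then $\gamma\to0$ and $d\to\infty$. Since $\ln(1/\beta_d)/e_d\to4t$, the limit
is $2tN_S$.
\end{proof}

\section{The price of a maximum photon number constraint}\label{sec:max}

We now return to the shadow, for codes with two messages. The operator $\hat K$ commutes with the
total photon number of the two systems and does not exceed it. Under \eqref{eq:max}, the difference
count of the two codewords thus satisfies
\begin{equation}\label{eq:tail}
\Pr\{K>2L\}\le2\delta .
\end{equation}
Its generating function is then close to a polynomial of degree at most $2L$, and this limits how
fast it can decay. We begin with $\delta=0$.

\begin{theorem}[Strict cutoff]\label{thm:strict}
For every $L$,
\[
\frac14\Bigl(\frac{1-\eta}{1+\eta}\Bigr)^{2L}\le\varepsilon_{\rm cut}(L,0)\le\frac12(1-\eta)^L .
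\]
The exponent per photon thus lies between $\ln(1+t)$ and $2\ln(1+2t)$.
\end{theorem}

\begin{proof}
The upper bound is attained by sending $|0\rangle$ or $|L\rangle$ and counting photons. For the
lower bound, $g(z)\equiv\Ex(-\eta+(1-\eta)z)^K$ is a polynomial of degree at most $2L$. By
\eqref{eq:codedisc}, it has modulus at most $4\varepsilon$ on the unit disc. The maximum principle,
applied to $z^{2L}g(1/z)$, gives $|g(z)|\le4\varepsilon|z|^{2L}$ for $|z|\ge1$. It remains to note
that $g(z)=1$ at $z=(1+\eta)/(1-\eta)$.
\end{proof}

\begin{theorem}[Price of a small shadow]\label{thm:shadow}
There are $c_0,c,C>0$, depending only on $\eta$, with the following property. If
$\lambda\equiv\ln(1/\delta)$ satisfies $40\le\lambda\le c_0L$, then
\[
4tL-CL^{1/3}\lambda^{2/3}\le\ln\frac1{\varepsilon_{\rm cut}(L,\delta)}
\le4tL-cL^{1/3}\lambda^{2/3}.
\]
Consequently, for a sequence $\delta_L\to0$, we have
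$\frac1L\ln(1/\varepsilon_{\rm cut}(L,\delta_L))\to4t$ if and only if $\ln(1/\delta_L)=o(L)$.
\end{theorem}

\begin{proof}
\emph{Achievability.} Let $j\equiv\lceil\lambda\rceil$ and $B\equiv43L^{1/3}j^{2/3}$. If $c_0$ is
small enough, we can define $d>0$ by $d^2/2=L-eB$. The appendix constructs a unit vector $\psi$,
with bounded support in $[d,\infty)$, whose weight above $L$ photons is at most
$e^{-2j}\le\delta^2$. Form the letters $\Gamma_\pm$ from this $\psi$ with $\kappa=\delta/2$. Since
$\Pi_L$ commutes with the photon numbers of the flags, each letter has weight at most
$\delta^2+e^{\delta/2}-1\le\delta$ above the cutoff. By Lemma~\ref{lem:check}, the measurement
$\{P_+,I-P_+\}$ has
\[
\varepsilon\le\frac{e^{-2td^2}}{\eta\delta}=\eta^{-1}\exp\{-4tL+4etB+\lambda\}.
\]
This proves the left inequality, because $\lambda\le L^{1/3}\lambda^{2/3}$.

\emph{Converse.} Take any two-message code that satisfies \eqref{eq:max}, and define
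\[
D\equiv\max\{0,\;4L+t^{-1}\ln(4\varepsilon)\},
\]
so that $4\varepsilon\le e^{-t(4L-D)}$. Let $r\equiv(\lambda/(2L))^{1/3}$. For small $c_0$, we have
$r\le\min\{t,1/2\}$. The function
\[
G(u)\equiv\Ex\bigl[s(u)^{K-2L}\,\mathbf 1\{K\le2L\}\bigr]
\]
is holomorphic for $|u|<1$, and $G(0)\ge1/2$ by \eqref{eq:tail}. We estimate it on the circle
$|u|=r$.

On the left half of the circle, $|s(u)|\ge1$ and so $|G(u)|\le1$. On the right half, $|s(u)|\le1$,
and \eqref{eq:codedisc}, \eqref{eq:lines}, and \eqref{eq:tail} give
\[
|G(u)|\le|s(u)|^{-2L}(4\varepsilon)^{\re u/t}+2\delta\le e^{U(u)}+2\delta,
\qquad U(u)\equiv\re\bigl[Du+4L(\artanh u-u)\bigr].
\]
Since $|\artanh u-u|\le r^3/2$, we have $U(u)\ge-2Lr^3=-\lambda$ there. Hence $|G|\le3e^U$ on the
right half. We now find that
\begin{align*}
-2\pi\ln2&\le\pi\ln3+\int_{-\pi/2}^{\pi/2}U(re^{i\theta})\,d\theta\\
&=\pi\ln3+2Dr+8L\sum_{k\ge1}\frac{(-1)^kr^{2k+1}}{(2k+1)^2}\\
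&\le\pi\ln3+2Dr-\tfrac25\lambda .
\end{align*}
The first line is the sub-mean value inequality for $\ln|G|$. The second follows by integrating the
power series of $\artanh$ term by term. The third holds because the alternating sum is at most
$-r^3/9+r^5/25\le-r^3/10$.

As $\pi\ln12<8\le\lambda/5$, we obtain $D\ge\lambda/(10r)\ge\frac1{10}L^{1/3}\lambda^{2/3}$. In
particular $D>0$, so that
\[
\ln\frac1\varepsilon=\ln4+t(4L-D)\le\ln4+4tL-\frac t{10}L^{1/3}\lambda^{2/3}.
\]
Since $L\ge40/c_0$, the term $\ln4$ can be absorbed by taking $c_0$ small and $c=t/20$.

The ``if'' part of the last assertion is immediate. For ``only if,'' suppose that
$\delta_L\le e^{-aL}$ along a subsequence, where $0<a\le c_0$. Because $\varepsilon_{\rm cut}$ is
nonincreasing in $\delta$, the exponent along that subsequence is at most $4t-ca^{2/3}$.
\end{proof}

\begin{remark}
The gap between Theorems~\ref{thm:strict} and~\ref{thm:shadow} is due to coherence across the
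cutoff. Suppose that both codewords commute with $\Pi_L$ and that $\delta<1/2$. Then
$\rho_m\ge\Pi_L\rho_m\Pi_L$, so removing the shadow and renormalizing multiplies the error by at
most $1/(1-2\delta)$. Such codes obey the lower bound of Theorem~\ref{thm:strict} up to this factor.
\end{remark}

\section{Conclusion}

We have found the optimal error exponents of the unassisted pure-loss channel under a mean photon
number constraint, for a fixed number of messages and in the limit of zero rate. In both cases, the
coherent-state formula holds with $\eta$ replaced by $\eta/(1-\eta)$. For one bit, we have also shown
that the shadow allowed by the maximum photon number constraint is a resource. Any subexponentially
vanishing shadow permits the full exponent, and an exponentially small one does not.

Several points remain open. We have determined the order of the correction terms in
Theorems~\ref{thm:M} and~\ref{thm:shadow}, but not their constants. Theorem~\ref{thm:strict} only
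brackets the exponent under a strict cutoff, and Theorem~\ref{thm:zero} does not determine the
reliability function at any positive rate. Finally, we have not given an optical implementation of
the letters or of their checks.

\section*{Appendix}

Here we construct the wave function used in Theorem~\ref{thm:shadow}. Let $j$ be a positive integer
and let $B=43L^{1/3}j^{2/3}$. Suppose that $d^2/2=L-eB>0$, which implies $j\le L$. Put
$w\equiv j^{2/3}L^{-1/6}$ and $\xi\equiv x-d$. Let $\psi$ be the unit vector proportional to
$\sin^{2j}(\pi\xi/w)$ for $0\le\xi\le w$, and equal to zero elsewhere.

This function vanishes to order $2j$ at both endpoints, so it has $2j$ derivatives in
$L^2(\mathbb R)$. On its support, it is a trigonometric polynomial of period $w$ with frequencies at
most $2\pi j/w$. Parseval's identity thus gives $\|\psi^{(b)}\|\le(2\pi j/w)^b$ for $b\le2j$.

Let $X$ be a product, in any order, of $a\le2j$ factors $\xi$ and $b\le2j$ factors $\hat p$. In
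$X\psi$, each derivative acts either on $\psi$ or on one of at most $a$ factors $\xi$. Therefore
\[
\|X\psi\|\le\sum_{i=0}^b\binom bi\,a^iw^{a-i}\Bigl(\frac{2\pi j}w\Bigr)^{b-i}
=w^a\Bigl(\frac{a+2\pi j}w\Bigr)^b\le w^a\Bigl(\frac{9j}w\Bigr)^b .
\]
We apply this to each term in the $j$th power of
$\hat H\equiv\hat N+\frac12-\frac{d^2}2=d\,\xi+\frac12\xi^2+\frac12\hat p^2$ and obtain
\[
\|\hat H^j\psi\|\le\Bigl(dw+\frac{w^2}2+\frac{81j^2}{2w^2}\Bigr)^j
\le\Bigl[\Bigl(\sqrt2+\frac12+\frac{81}2\Bigr)L^{1/3}j^{2/3}\Bigr]^j\le B^j .
\]
The second inequality uses $d\le\sqrt{2L}$ and $j\le L$. On the subspace $\hat N>L$ we have
$\hat H\ge eB$, and so Markov's inequality gives $\|(I-\Pi_L)\psi\|^2\le e^{-2j}$.

\end{document}
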